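# Bregman Seeding without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of $k$-means++ seeding and of its Bregman versions rest on a relaxed triangle inequality over the whole data set. Nock, Luosto and Kivinen asked whether this inequality, and the curvature factor it brings, can be avoided. We give a seeding rule that needs neither a triangle inequality nor symmetry. For *every* nonnegative dissimilarity, and with nearly $O(nk)$ evaluations, it finds $(1+\varepsilon)k$ centroids whose cost is at most about $1+1/\varepsilon$ times a pairwise potential of the best partition into $k$ clusters. This potential depends only on dissimilarities inside the clusters. For mixed Bregman clustering, the global curvature factor and the $\log k$ factor both disappear, and only the asymmetry of the divergence within each optimal cluster remains. With exactly $k$ centroids the factor $1+1/\varepsilon$ becomes $k$. We also prove that, unless P = NP, the order $1/\varepsilon$ is optimal among polynomial-time algorithms, and that none of them satisfies the original bound with its curvature factor simply deleted.

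## 1 Introduction

A seeding algorithm tries to place one good representative in each cluster of a partition that it cannot see. The $D^2$ seeding of Arthur and Vassilvitskii [AV07] draws each new seed with probability proportional to its current cost. This bias steers the seeds towards clusters that are served badly, but it also steers them towards the atypical members of those clusters. The triangle inequality limits the damage: two points that are close to each other must have similar distances to the seeds placed *elsewhere*.

Bregman divergences, the natural distortions for data from exponential families [BMDG05], have no such inequality. Nock, Luosto and Kivinen [NLK08] extended $D^2$ seeding to them, and to mixtures of their two directions, through a relaxed inequality. Their bound has two weak points: (i) it carries a factor $\rho_\psi^2$, the variation of the curvature over the convex hull of all the data; (ii) it is stated against the average of the optimal potential and a *dual* potential. The factor in (i) can be arbitrarily large even if the divergence is almost quadratic on every cluster. They asked whether it is needed, and whether an argument free of the triangle inequality exists. It turns out that (ii) is the key to (i).

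Our first contribution is such an argument, valid for an arbitrary nonnegative dissimilarity $D$. The primal and dual potentials of a set $\mathcal B$ add up to its pairwise potential $\frac1{|\mathcal B|}\sum_{x,y\in\mathcal B}D(x,y)$. Charge each cluster the largest pairwise potential of any of its subsets, and let $H_k$ be the least total charge of a partition into $k$ clusters. For squared Euclidean distance, $H_k$ is exactly twice the $k$-means optimum. Given a budget $K$, we find at most $K$ seeds whose cost is at most

$$(1+\delta)\,\frac{K}{K-k+1}\,H_k\qquad\text{for all }k\le K\text{ simultaneously.}\tag{1}$$

The algorithm is $D^2$ seeding with its weights clipped to a window that moves upwards. Dissimilarities between different clusters do not occur in (1), and an adversary may choose them. Thus $k$-median has a constant-factor approximation with $(1+\varepsilon)k$ centers as soon as the optimal clusters are metric *internally*. For Bregman clustering we get the factor $(1+\delta)(1+1/\varepsilon)(1+\sigma)$ against the true optimum, where $\sigma$ measures asymmetry within the optimal clusters. This also covers the $p$-norm divergences [Gen03] proposed for study in [NLK08].

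Our second contribution shows that the concessions in (1) are forced, already for Kullback-Leibler divergence. With $(1+\varepsilon)k$ centroids it is NP-hard to improve the order $1/\varepsilon$. With exactly $k$, no polylogarithmic factor is possible under the Exponential Time Hypothesis (ETH). Finally, the maximum over subsets cannot be dropped: against the benchmark of [NLK08] itself, it is NP-hard to get a factor polynomial in $k$, even with $O(k)$ centroids.

Earlier guarantees are of three kinds. Fast Bregman algorithms assume that the divergence is close to one Mahalanobis distance on the whole data domain [NLK08, AB09, LBK16]; for Kullback-Leibler divergence, [CM08] avoid this assumption at the price of a factor $O(\log n)$. Ackermann, Blömer and Sohler [ABS08] replace the triangle inequality by a sampling property and obtain a $(1+\varepsilon)$-approximation, in time exponential in $k$. For arbitrary dissimilarities, methods derived from set cover compete with the best $k$ medoids, a smaller benchmark than $H_k$, but need a logarithmic factor more centers [LV92]. Young's recent algorithm [You25] uses up to $k(1+2\ln(n/k))$. We know of no earlier polynomial-time guarantee that is constant in both criteria and places no condition on dissimilarities between clusters.

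Several of our ingredients have precedents. Rising thresholds drive the metric algorithms of [JV01, MP04], and Meyerson [Mey01] balances connection cost against the probability of opening a center. Costs are capped from above in [BVX19, You25]. Counting the seeds that land in an already covered cluster, and reducing a biased draw to uniform draws from subsets, both occur in the Euclidean analysis of [MRS20].

Section 2 fixes notation. Section 3 gives the algorithm and its guarantees, Section 4 proves the lower bounds, and Section 5 lists open problems.

## 2 Definitions

**Dissimilarities.** The data set $\mathcal S$ has $n$ points, and points at the same location count as distinct. A *dissimilarity* is any $D:\mathcal S^2\to[0,\infty)$ with $D(x,x)=0$. We read $D(x,c)$ as the cost of serving $x$ from $c$. For $\mathcal C\subseteq\mathcal S$, let

$$D(x,\mathcal C)\doteq\min_{c\in\mathcal C}D(x,c),\qquad \Phi(\mathcal C)\doteq\sum_{x\in\mathcal S}D(x,\mathcal C).$$

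The *pairwise potential* and the *hereditary potential* of nonempty sets are

$$P(\mathcal B)\doteq\frac1{|\mathcal B|}\sum_{x,y\in\mathcal B}D(x,y),\qquad H(\mathcal A)\doteq\max_{\emptyset\ne\mathcal B\subseteq\mathcal A}P(\mathcal B).\tag{2}$$

So $P(\mathcal B)$ is the expected cost of serving $\mathcal B$ from a uniformly random member, and $H$ is the least monotone set function above $P$. A *$k$-partition* of $\mathcal S$ has at most $k$ nonempty parts, called clusters. We let $H_k$ be the minimum of $\sum_{\mathcal A}H(\mathcal A)$ over all $k$-partitions. The algorithm never computes $H$.

If there are numbers $d_x\ge0$ such that $D(x,y)\le d_x+d_y$ for all $x,y\in\mathcal A$, then (2) gives

$$H(\mathcal A)\le2\sum_{x\in\mathcal A}d_x.\tag{3}$$

In particular, if $D$ is a metric on $\mathcal A$, then $H(\mathcal A)$ is at most twice the 1-median cost of $\mathcal A$. We write $a_+\doteq\max\{a,0\}$.

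**Divergences.** Let $\psi$ be a convex function of Legendre type on an open convex set $\mathbb X\subseteq\mathbb R^d$, with Bregman divergence $\Delta_\psi(x\|y)\doteq\psi(x)-\psi(y)-\langle x-y,\nabla\psi(y)\rangle$. The conjugate $\psi^\star$ reverses the arguments:

$$\Delta_\psi(x\|y)=\Delta_{\psi^\star}(\nabla\psi(y)\|\nabla\psi(x)).\tag{4}$$

When $\psi$ is $C^2$ on a convex set $\mathbb Y\subseteq\mathbb X$, let $\rho_\psi(\mathbb Y)$ be the least $\rho\ge1$ such that $v^\top\nabla^2\psi(s)v\le\rho^2\,v^\top\nabla^2\psi(t)v$ for all $s,t\in\mathbb Y$ and $v\in\mathbb Y-\mathbb Y$. It may be infinite.

**Clustering.** Fix $\alpha\in[0,1]$. Following [NLK08], a cluster has two centroids, and its *mixed potential* is

$$\psi_\alpha(\mathcal B)\doteq\min_{c,c^\star\in\mathbb X}\sum_{x\in\mathcal B}\big(\alpha\Delta_\psi(x\|c)+(1-\alpha)\Delta_\psi(c^\star\|x)\big).\tag{5}$$

The minimum is attained at the mean $c_{\mathcal B}$ and at $c^\star_{\mathcal B}\doteq(\nabla\psi)^{-1}\big(\frac1{|\mathcal B|}\sum_{x\in\mathcal B}\nabla\psi(x)\big)$. The potential of a partition is the sum over its clusters, and $\psi_{\mathrm{opt},\alpha}$ is its minimum over $k$-partitions. Ordinary Bregman clustering is the case $\alpha=1$.

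The *dual potential* is

$$\psi^\star_\alpha(\mathcal B)\doteq\sum_{x\in\mathcal B}\big(\alpha\Delta_\psi(c_{\mathcal B}\|x)+(1-\alpha)\Delta_\psi(x\|c^\star_{\mathcal B})\big).$$

A seed $y$ stands for the pair of centroids $(y,y)$, so in the Bregman setting we always take

$$D(x,y)\doteq\alpha\Delta_\psi(x\|y)+(1-\alpha)\Delta_\psi(y\|x).\tag{6}$$

With this choice, [NLK08, Lemma 1], whose proof applies to any nonempty set, reads

$$P(\mathcal B)=\psi_\alpha(\mathcal B)+\psi^\star_\alpha(\mathcal B).\tag{7}$$

Finally, $\tilde\psi_{\mathrm{opt},\alpha}\doteq\frac12\sum_{\mathcal A}P(\mathcal A)$, summed over the clusters of a partition that attains $\psi_{\mathrm{opt},\alpha}$.

## 3 Clipped Seeding

### 3.1 Seeding with an Arbitrary Dissimilarity

The result we set out to improve is the following.

**Theorem 1.** [NLK08] *Draw one seed uniformly and $k-1$ further seeds with probabilities proportional to $D(x,\mathcal C)$, with $D$ as in (6). Then $\mathbf E[\Phi]\le8\rho_\psi(\mathrm{co}(\mathcal S))^2(2+\log k)\,\tilde\psi_{\mathrm{opt},\alpha}$.*

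Algorithm 1 changes the weights. Picture the current costs as vertical bars. The algorithm cuts from them a horizontal slice of total length $\lambda$, starting where the previous slice ended, and samples from that slice only.

> **Algorithm 1.** CS($\mathcal S$, $D$, $\lambda$)
>
> **Input:** data set $\mathcal S$, dissimilarity $D$, real $\lambda>0$.
>
> 1. Let $\mathcal C\leftarrow\{x\}$ with $x$ uniform in $\mathcal S$, and let $t\leftarrow0$.
> 2. While $\sum_{x\in\mathcal S}(D(x,\mathcal C)-t)_+>\lambda$:
>    - find $t'>t$ such that $\sum_{x\in\mathcal S}(\min\{D(x,\mathcal C),t'\}-t)_+=\lambda$;
>    - pick $x\in\mathcal S$ with probability $(\min\{D(x,\mathcal C),t'\}-t)_+/\lambda$;
>    - let $\mathcal C\leftarrow\mathcal C\cup\{x\}$ and $t\leftarrow t'$.
>
> **Output:** set of seeds $\mathcal C$.

The level $t'$ exists by continuity. The sum that defines it is monotone and piecewise linear in $t'$, so repeated median selection among the breakpoints finds it in $O(n)$ time. Each seed therefore takes $O(n)$ operations and evaluations of $D$. A seed has cost zero and is never drawn again, so the algorithm halts.

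Let $J$ be the final number of seeds and $c_1,\dots,c_J$ the seeds in order. Let $t_j$ be the level and $w_j(x)$ the cost of $x$ once $j$ seeds are placed; thus $t_1=0$ and $w_{j+1}\le w_j$. For $j<J$, the weight used to draw $c_{j+1}$ is $g_j(x)\doteq(\min\{w_j(x),t_{j+1}\}-t_j)_+$. It can be written in two ways:

$$g_j(x)=\min\{w_j(x),t_{j+1}\}-\min\{w_j(x),t_j\},\tag{8}$$

$$g_j(x)=(w_j(x)-t_j)_+-(w_j(x)-t_{j+1})_+.\tag{9}$$

The first $j$ seeds determine whether $j<J$, and if so they determine $t_{j+1}$ and $g_j$. Identity (8) will bound the cost, and (9) the number of seeds.

**Lemma 1.** *The output always satisfies $\Phi(\mathcal C)\le\lambda J$.*

*Proof.* Put $Q_j\doteq\sum_x\min\{w_j(x),t_j\}$, so that $Q_1=0$. Since $w_{j+1}\le w_j$, (8) gives $Q_{j+1}\le Q_j+\sum_xg_j(x)=Q_j+\lambda$. By the stopping rule,

$$\Phi(\mathcal C)=Q_J+\sum_x(w_J(x)-t_J)_+\le(J-1)\lambda+\lambda.\qquad\square$$

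Now fix any nonempty $\mathcal A\subseteq\mathcal S$. Its *excess* is the part of its cost that lies above the level:

$$L_j\doteq\sum_{x\in\mathcal A}(w_j(x)-t_j)_+.$$

Let $T$ be the index of the first seed in $\mathcal A$. If there is none, set $T=\infty$ and $L_T=0$. The next lemma occupies the place where [AV07, NLK08] use the triangle inequality. We cannot bound the cost of $\mathcal A$ after its first seed, but we can bound its excess.

**Lemma 2.** $\mathbf E[L_T]\le H(\mathcal A)$.

*Proof.* Given $T=1$, the first seed is uniform in $\mathcal A$, and the expectation of $L_1$ is $P(\mathcal A)\le H(\mathcal A)$.

Now condition on $j\ge1$ seeds, none of them in $\mathcal A$, after which the algorithm continues. The next draw can be realized by choosing $(c_{j+1},s)$ uniformly from the slice

$$\{(x,s):x\in\mathcal S,\ t_j<s\le\min\{w_j(x),t_{j+1}\}\}.$$

Condition further on $c_{j+1}\in\mathcal A$ and on the height $s$. Then $c_{j+1}$ is *uniform* in

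$$\mathcal B\doteq\{x\in\mathcal A:w_j(x)\ge s\}.$$

A point $x\in\mathcal A\setminus\mathcal B$ has $w_{j+1}(x)\le w_j(x)<s\le t_{j+1}$, so it contributes nothing to $L_{j+1}$. A point $x\in\mathcal B$ contributes at most $D(x,c_{j+1})$. Hence the conditional expectation of $L_{j+1}$ is at most $P(\mathcal B)\le H(\mathcal A)$. Averaging over all these conditions proves the lemma. □

**Lemma 3.** *Let $R_{\mathcal A}\doteq(|\mathcal C\cap\mathcal A|-1)_+$ count the seeds in $\mathcal A$ after the first. Then $\mathbf E[R_{\mathcal A}]\le H(\mathcal A)/\lambda$.*

*Proof.* The event $\{T\le j<J\}$ is determined by the first $j$ seeds. On this event, the conditional probability of $c_{j+1}\in\mathcal A$ is $\frac1\lambda\sum_{x\in\mathcal A}g_j(x)$. By (9) and $w_{j+1}\le w_j$, every run satisfies $\sum_{x\in\mathcal A}g_j(x)\le L_j-L_{j+1}$. Therefore

$$\lambda\,\mathbf E[R_{\mathcal A}]=\mathbf E\Big[\sum_{T\le j<J}\ \sum_{x\in\mathcal A}g_j(x)\Big]\le\mathbf E\Big[\sum_{T\le j<J}(L_j-L_{j+1})\Big]\le\mathbf E[L_T],$$

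and Lemma 2 concludes. □

**Theorem 2.** *For every dissimilarity and every $k$, Algorithm 1 satisfies*

$$\mathbf E[J]\le k+H_k/\lambda,\qquad\mathbf E[\Phi(\mathcal C)]\le\lambda k+H_k.$$

*Moreover, let $K\ge k$ be an integer, $z>0$ and $\lambda=z/K$. Then*

$$\Pr\big[J\le K\text{ and }\Phi(\mathcal C)\le z\big]\ge1-\frac{K}{K-k+1}\cdot\frac{H_k}{z}.\tag{10}$$

*Proof.* Take a $k$-partition attaining $H_k$ and let $R\doteq\sum_{\mathcal A}R_{\mathcal A}$. Then $J\le k+R$, and $\mathbf E[R]\le H_k/\lambda$ by Lemma 3. With Lemma 1 this gives both expectations. If $J>K$ then $R\ge K-k+1$, which by Markov's inequality has probability at most $H_k/(\lambda(K-k+1))$. If $J\le K$, then $\Phi(\mathcal C)\le\lambda K=z$ by Lemma 1. □

It remains to find $z$. This needs a rough initial estimate, which must also be obtained without a triangle inequality.

**Theorem 3.** *Given a dissimilarity, an integer $K\ge1$ and $\delta,\eta\in(0,1/2]$, one can compute a set $\mathcal C$ of at most $K$ data points such that, with probability at least $1-\eta$,*

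$$\Phi(\mathcal C)\le(1+\delta)\min_{1\le k\le K}\frac{K}{K-k+1}\,H_k.$$

*This takes $O(nK\delta^{-1}\Lambda\log(\Lambda/\eta))$ operations and evaluations of $D$, where $\Lambda=O(\log(\delta^{-1}\log n))$.*

*Proof.* We may assume $K<n$. Let $z^*$ be the minimum in the statement. Run the farthest-first traversal of [Gon85] for $K+1$ points with the symmetric function $\bar D(x,y)\doteq\frac12(D(x,y)+D(y,x))$: each new point maximizes its least $\bar D$-value to the earlier ones. Let $\ell$ be this value for the last point.

The first $K$ points have cost at most $2n\ell$, so we are done if $\ell=0$. The successive values do not increase, so any two of the $K+1$ points satisfy $\bar D(x,y)\ge\ell$. Every $K$-partition puts two of them in one cluster, and $P(\{x,y\})=\bar D(x,y)$. Hence $z^*\ge H_K\ge\ell$.

Let $\gamma\doteq\delta/3$, $z_i\doteq\ell(1+\gamma)^i$, $I\doteq\lceil\log_{1+\gamma}(2n)\rceil$ and $\Lambda\doteq\lceil\log_2I\rceil$. We bisect on $i$, keeping indices $a<b$ such that $z_a<(1+\gamma)z^*$ and we hold at most $K$ seeds of cost at most $z_b$. Initially $a=0$ and $b=I$.

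To test an index $i$, run Algorithm 1 independently $\lceil(1+1/\gamma)\ln(\Lambda/\eta)\rceil$ times with $\lambda=z_i/K$, abandoning any run that asks for more than $K$ seeds. If some run finishes, its cost is at most $z_i$ and we set $b\leftarrow i$. Otherwise we set $a\leftarrow i$.

If $z_i\ge(1+\gamma)z^*$, then by (10) each run is abandoned with probability at most $1/(1+\gamma)$, and all of them are with probability at most $\eta/\Lambda$. There are at most $\Lambda$ tests, so the invariant survives with probability at least $1-\eta$. At the end $b=a+1$ and $z_b<(1+\gamma)^2z^*\le(1+\delta)z^*$. □

The factor $K/(K-k+1)$ equals $k$ for $K=k$, and is less than $1+1/\varepsilon$ for $K=\lfloor(1+\varepsilon)k\rfloor$. Combining this with (3) gives a statement about $k$-median alone.

**Corollary 1.** *Suppose a $k$-median solution of cost $V$, with centers in $\mathcal S$, has the property that $D$ is a metric on each cluster together with its center. Whatever the other values of $D$ are, Theorem 3 finds at most $(1+\varepsilon)k$ centers of cost at most $2(1+\delta)(1+1/\varepsilon)V$, with probability at least $1-\eta$.*

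Under the same hypothesis, Theorem 2 gives $\mathbf E[\lambda J+\Phi(\mathcal C)]\le2\lambda k+4V$. So a single run is a 4-approximation in expectation for facility location with opening cost $\lambda$, whenever an optimal solution is metric inside its clusters.

### 3.2 Integrating Clipped Seeding into Mixed Bregman Clustering

Define the *asymmetry* of a cluster as

$$\sigma(\mathcal A)\doteq\max_{\emptyset\ne\mathcal B\subseteq\mathcal A}\frac{\psi^\star_\alpha(\mathcal B)}{\psi_\alpha(\mathcal B)},$$

with $0/0=0$. The denominator vanishes only when $\mathcal B$ occupies a single location, and then so does the numerator.

**Theorem 4.** *For every $\psi$, $\alpha$ and data set, apply Theorem 3 to (6) and assign each point to its best seed. With probability at least $1-\eta$, the resulting $K$-partition has mixed potential at most*

$$(1+\delta)\,\frac{K}{K-k+1}\sum_{\mathcal A}\big(1+\sigma(\mathcal A)\big)\,\psi_\alpha(\mathcal A)$$

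*for every $k\le K$ and every $k$-partition. In particular, if $K=\lfloor(1+\varepsilon)k\rfloor$ and the clusters of an optimal $k$-partition have asymmetry at most $\sigma$, the potential is at most*

$$(1+\delta)(1+1/\varepsilon)(1+\sigma)\,\psi_{\mathrm{opt},\alpha}.$$

*Proof.* The terms of (5) are nonnegative, so $\psi_\alpha(\mathcal B)\le\psi_\alpha(\mathcal A)$ for $\mathcal B\subseteq\mathcal A$. By (7),

$$P(\mathcal B)\le(1+\sigma(\mathcal A))\,\psi_\alpha(\mathcal B)\le(1+\sigma(\mathcal A))\,\psi_\alpha(\mathcal A),$$

which bounds $H(\mathcal A)$. The output partition has potential at most $\Phi(\mathcal C)$, since each seed is a candidate for both centroids in (5). Apply Theorem 3. □

The Lloyd iterations of [NLK08, Algorithm 2] never increase the potential, so they preserve the guarantee. The next lemma, proved in the Appendix, bounds the asymmetry.

**Lemma 4.**

1. *Let $\psi$ be $C^2$ on a convex set $\mathbb Y$ that contains $\mathcal A$ and, if $\alpha<1$, the points $c^\star_{\mathcal B}$ for $\mathcal B\subseteq\mathcal A$. Then $\sigma(\mathcal A)\le\rho_\psi(\mathbb Y)$.*
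2. *For $\psi=\frac12\|\cdot\|_p^2$ with $1<p<\infty$, every finite $\mathcal A\subset\mathbb R^d$ satisfies $1+\sigma(\mathcal A)\le2\max\{p,\,p/(p-1)\}$.*

For separable $\psi$, the bounding box of $\mathcal A$ can serve as $\mathbb Y$. Suppose that each coordinate varies by a factor of at most $\tau$ within each optimal cluster. Then $\sigma\le\tau$ for Itakura-Saito divergence and $\sigma\le\sqrt\tau$ for Kullback-Leibler divergence on the positive orthant, however far apart the scales of the clusters are. Where Theorem 1 pays the square of a global curvature ratio, Theorem 4 pays the first power of a local one. For $p$-norm divergences the guarantee depends on neither the data nor the dimension.

## 4 Discussion

We first check that clipping is needed. Take $k\ge2$ groups, the $i$th consisting of $m$ copies of a point $x_i$ and a single point $y_i$. Let $D$ be symmetric with $D(x_i,y_i)=D(x_i,x_j)=1$ for $i\ne j$, and let $y_i$ have dissimilarity $L$ to everything outside its group. Then $H_k\le2k$ by (3). As $L\to\infty$, sampling in proportion to cost spends seeds $2,\dots,k$ on the points $y_i$ of the $k-1$ unseeded groups, with probability tending to one. With at most $2k-2$ seeds some $x_i$ is then left unseeded, and the cost is at least $m$, which is arbitrary.

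The remaining limitations apply to all efficient algorithms. For the rest of this section fix $\alpha$. Let $\psi$ be the negative entropy on a probability simplex if $\alpha\le1/2$, and its conjugate, log-sum-exp, otherwise. The dimension is part of the input. In both cases $\Delta_\psi$ is a Kullback-Leibler divergence.

**Theorem 5.** *No polynomial-time algorithm, given $\mathcal S$ and $k$, always returns*

1. *at most $(1+\varepsilon)k$ clusters of potential at most $H_k/(300\varepsilon)$, for a fixed $\varepsilon\in(0,1/12]$, unless P = NP;*
2. *at most $k$ clusters of potential at most $2^{(\log k)^{1-\gamma}}H_k$, for a fixed $\gamma\in(0,1)$, unless ETH fails;*
3. *at most $bk$ clusters of potential at most $k^b\,\tilde\psi_{\mathrm{opt},\alpha}$, for a fixed integer $b\ge1$, unless P = NP.*

The reductions are deterministic, so the statements extend to randomized algorithms under the randomized versions of the assumptions. They use two published results on set cover. An instance has sets $U_1,\dots,U_N$ that cover a ground set of $f\ge1$ elements, and $s^*$ denotes the size of a smallest cover.

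- **(F1)** [DGKR05] For every integer $r\ge3$ and every $\gamma>0$, on instances where each element lies in $r$ sets, it is NP-hard to distinguish $s^*\le(\frac1{r-1}+\gamma)N$ from $s^*\ge(1-\gamma)N$. This is the gap proved there for vertex cover in $r$-uniform hypergraphs, with vertex weights removed by duplication.
- **(F2)** [Nel07] Under ETH, for every $\gamma>0$, no polynomial-time algorithm approximates set cover within $2^{(\log N)^{1-\gamma}}$.

We first show that our divergence can imitate any integer matrix. Let $W$ be a symmetric matrix of nonnegative integers on $q\ge2$ locations, zero exactly on the diagonal, with largest entry $W_{\max}$. Place $n$ points on these locations. For a set $\mathcal B$ of points, let

$$\mathrm{med}(\mathcal B)\doteq\min_v\sum_{u\in\mathcal B}W(u,v),$$

and call a minimizing location its *center*. The *$W$-cost* of a partition is the sum of $\mathrm{med}$ over its clusters. We write $P_W$ and $H_W$ for (2) computed with $W$.

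**Lemma 5.** *Let $M\doteq8nqW_{\max}$, and measure divergences in bits. In time polynomial in $M$, the locations can be mapped into the domain of $\psi$ so that:*

1. *$P(\mathcal B)\le\frac98M\,P_W(\mathcal B)$ for every $\mathcal B$;*
2. *$\psi_\alpha(\mathcal B)\ge\frac38M\,\mathrm{med}(\mathcal B)$ for every $\mathcal B$;*
3. *every $k$-partition of least mixed potential has least $W$-cost.*

*Proof.* By (4), passing to the conjugate and to gradient coordinates exchanges $\alpha$ with $1-\alpha$ and preserves $P$. So assume $\alpha\le1/2$. Map $u$ to the distribution $p_u(v)\doteq2^{-MW(u,v)}/Z_u$, where $1\le Z_u\le q$. For any distribution $c$,

$$\Delta_\psi(c\|p_u)=M\sum_vc(v)W(u,v)+\log_2Z_u+\sum_vc(v)\log_2c(v).\tag{11}$$

The last two terms have a sum in $[-\log_2q,\log_2q]$. The distribution $p_v$ has mass at most $q2^{-M}$ outside $v$, and $MqW_{\max}2^{-M}\le M^22^{-M}\le1$. Hence

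$$\Delta_\psi(p_v\|p_u)\le MW(u,v)+1+\log_2q\le MW(u,v)+q.\tag{12}$$

For $u\ne v$ this is at most $\frac98MW(u,v)$, and for $u=v$ the divergence is zero. This proves part 1.

By (11) and (12), $\min_c\sum_{u\in\mathcal B}\Delta_\psi(c\|p_u)$ is within $q|\mathcal B|$ of $M\,\mathrm{med}(\mathcal B)$. Taking $c$ uniform shows that $\min_c\sum_{u\in\mathcal B}\Delta_\psi(p_u\|c)$ lies in $[0,q|\mathcal B|]$. Therefore

$$\big|\psi_\alpha(\mathcal B)-(1-\alpha)M\,\mathrm{med}(\mathcal B)\big|\le q|\mathcal B|\le\frac{M|\mathcal B|}{8n}.$$

Part 2 follows because $1-\alpha\ge1/2$ and $\mathrm{med}(\mathcal B)$ is an integer. Over a partition the errors add up to at most $M/8$, whereas one unit of $W$-cost is worth at least $M/2$. This proves part 3. □

The next construction forces one center into each of $N$ pairs of locations. Moving the center of pair $i$ to its lighter location has a fixed price and serves the elements of $U_i$. Let each element lie in at most $r$ sets, and put $m\doteq N+f$ and $k\doteq N+1$. The locations are:

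| Location | Number of points |
|---|---|
| a hub $h$ | $m^4$ |
| $a_i$, for $1\le i\le N$ | $m^3$ |
| $b_i$, for $1\le i\le N$ | $m^2$ |
| each element $e$ | $1$ |

Set $W(h,a_i)=W(a_i,b_i)=1$, and $W(a_i,a_j)=2$ for $i\ne j$. Set $W(b_i,e)=m^2$ if $e\in U_i$, and $W(e,e')=2m^2$ if the distinct elements $e,e'$ share a set. All other off-diagonal entries are $m^4$.

**Lemma 6.**

1. *Some $k$-partition has $\sum_{\mathcal A}H_W(\mathcal A)\le4s^*m^3$.*
2. *From any $(k+\kappa)$-partition of $W$-cost $V$, with $\kappa\ge0$, one can compute a cover with at most $V/m^3+r\kappa$ sets.*

*Proof.* 1. Let $I$ index a smallest cover, and assign each element to a set of this cover that contains it. Form the following clusters:

- $h$ together with the $a_i$, $i\in I$, served from $h$;
- for each $i\in I$, $b_i$ together with its elements, served from $b_i$;
- for each $i\notin I$, $a_i$ together with $b_i$, served from $a_i$.

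On each cluster, $W$ is the metric of a star around the serving location. The total cost of serving is at most $s^*m^3+fm^2+Nm^2\le2s^*m^3$. Apply (3).

2. If $V\ge m^4$, take all $N\le m$ sets. Otherwise, consider the centers of the clusters. The hub is a center, or else its points would pay at least $m^4$. For each $i$, one of $a_i,b_i$ is a center, or else the points at $b_i$ would pay at least $m^4$. So the number of indices with both $a_i$ and $b_i$ centers, plus the number of elements that are centers, is at most $\kappa$.

Select $U_i$ if $b_i$ is a center or if $U_i$ contains an element that is a center. Every element pays less than $m^4$, so it lies in a selected set. Each index for which $a_i$ is not a center contributes at least $m^3$ to $V$. The other selected sets number at most $r\kappa$. □

*Proof of Theorem 5, parts 1 and 2.* Embed this instance by Lemma 5. Then $H_k\le\frac92Ms^*m^3$. A partition of potential at most $gH_k$ therefore has $W$-cost at most $12gs^*m^3$. If it has at most $k+\kappa$ clusters, Lemma 6 turns it into a cover of size at most

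$$12gs^*+r\kappa.\tag{13}$$

For part 1, use (F1) with $r=\lfloor1/(4\varepsilon)\rfloor\ge3$ and $\gamma=\varepsilon$. Since $r-1\ge(r+1)/2>1/(8\varepsilon)$, the first case of (F1) has $s^*\le9\varepsilon N$. Also $\kappa\le\varepsilon(N+1)\le2\varepsilon N$, so $r\kappa\le N/2$. With $g=1/(300\varepsilon)$, the bound (13) is at most $0.86N$ in that case. In the second case every cover has at least $11N/12$ sets, so the two cases can be told apart.

For part 2, take $\kappa=0$ and $r=N$. Then (13) approximates set cover within $12\cdot2^{(\log(N+1))^{1-\gamma}}$, contradicting (F2) with $\gamma/2$. □

The clusters of Lemma 6 have bounded asymmetry. Indeed, for $u,u'$ in one such cluster and *any* location $v$, we have $W(u,u')\le W(u,v)+W(u',v)$, because off-diagonal entries are at least $1$, and at least $m^2$ when they involve an element. Every subset $\mathcal B$ of such a cluster thus has $P_W(\mathcal B)\le2\,\mathrm{med}(\mathcal B)$. Lemma 5 gives $P(\mathcal B)\le6\psi_\alpha(\mathcal B)$, that is, $\sigma\le5$. Since $\psi_\alpha(\mathcal A)\le H(\mathcal A)$, the same proof shows that the order $1/\varepsilon$ in the first bound of Theorem 4 cannot be improved either.

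*Proof of Theorem 5, part 3.* By (F1) with $r$ large and $\gamma$ small, it is NP-hard, given $1\le s\le N$, to distinguish $s^*\le s$ from $s^*>b(s+1)$. Let $k\doteq s+1$ and $m\doteq2k^b(2N+3f^2)$. Use a hub $h$ with $m^2$ points, locations $a_i$ with $m$ points each, and one point per element. Set $W(h,a_i)=1$, $W(a_i,a_j)=2$ for $i\ne j$, and $W(a_i,e)=1$ for $e\in U_i$. All other off-diagonal entries are $m^2$. Embed by Lemma 5.

Suppose $s^*>bk$. In a partition of $W$-cost below $m^2$, every element is a center or lies in some $U_i$ with $a_i$ a center, so the centers yield a cover of no greater size. Hence every $bk$-partition has $W$-cost at least $m^2$, and potential at least $\frac38Mm^2$.

Suppose $s^*\le s$. Taking as centers the hub and a cover of exactly $s$ sets gives $W$-cost $(N-s)m+f$. By Lemma 5, a $k$-partition of least mixed potential has no greater $W$-cost. As $m>f$ and $m>N$, its centers must be $h$ and $s$ of the $a_i$. The $(N-s)m+f$ points at other locations then pay exactly $1$ each, and all remaining points pay $0$.

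So one cluster consists of $h$ and the unchosen $a_i$, and it has $P_W\le2Nm$ by (3). Each other cluster consists of the $m$ points at some $a_i$ and $f_i$ elements of $U_i$, and has

$$P_W\le\frac{2mf_i+f_i^2m^2}{m}\le3f_i^2m.$$

Consequently

$$k^b\,\tilde\psi_{\mathrm{opt},\alpha}\le k^b\cdot\tfrac9{16}M(2N+3f^2)m<\tfrac38Mm^2.$$

The algorithm would therefore return a partition of $W$-cost below $m^2$ exactly when $s^*\le s$. □

This instance shows why subsets matter. A cluster can have a small pairwise potential only because a heavy core dilutes a few mutually distant points. Once the core is served from elsewhere, those points pose a set cover problem. The hereditary potential charges for them.

## 5 Conclusions and Open Problems

The question of [NLK08] has a two-sided answer. No efficient algorithm satisfies their bound with $\rho_\psi$ erased, unless P = NP. Once their benchmark is made monotone, however, neither curvature nor a triangle inequality is needed, and the best factor achievable with $(1+\varepsilon)k$ centroids is $\Theta(1/\varepsilon)$.

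Three questions remain. With exactly $k$ centroids, our bounds leave a gap between $2^{(\log k)^{1-\gamma}}$ and $k$. The constant in front of $1/\varepsilon$ is not determined. Finally, it would be useful to have a single-run version that tunes $\lambda$ as it goes. We have not tested the method empirically.

## Appendix: Proof of Lemma 4

The dual potential reverses each divergence in the primal one. In both parts it therefore suffices to bound $\Delta_\psi(y\|x)/\Delta_\psi(x\|y)$. Ratios of this kind are studied for homogeneous generators in [NG25]; we give direct proofs of what we need.

*Part 1.* Let $x,y\in\mathbb Y$, $v\doteq x-y$ and $h(t)\doteq v^\top\nabla^2\psi(y+tv)v$. Assume $\rho\doteq\rho_\psi(\mathbb Y)$ is finite. Then $h_0\le h\le\rho^2h_0$ on $[0,1]$, where $h_0\doteq\min h$. Taylor's formula gives

$$\Delta_\psi(y\|x)-\rho\,\Delta_\psi(x\|y)=\int_0^1\big(t-\rho(1-t)\big)h(t)\,dt.$$

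The positive part of $t-\rho(1-t)$ has integral $\frac1{2(1+\rho)}$, and its negative part has integral $\frac{\rho^2}{2(1+\rho)}$. Bounding $h$ by $\rho^2h_0$ on the former and by $h_0$ on the latter shows that the right-hand side is at most $0$.

*Part 2.* The conjugate of $\frac12\|\cdot\|_p^2$ is $\frac12\|\cdot\|_{p/(p-1)}^2$, so by (4) we may assume $p\ge2$. We show that

$$\Delta_\psi(x\|y)+\Delta_\psi(y\|x)\le2p\,\Delta_\psi(x\|y).\tag{14}$$

If $x$ or $y$ is zero, the two divergences are equal. Otherwise let $\hat x\doteq x/\|x\|_p$, $\hat y\doteq y/\|y\|_p$ and $\varphi(t)\doteq|t|^p/p$. Expanding both sides shows that

$$\Delta_\psi(x\|y)=\tfrac12(\|x\|_p-\|y\|_p)^2+\|x\|_p\|y\|_p\sum_i\Delta_\varphi(\hat x_i\|\hat y_i).$$

The first term is symmetric, so it is enough to prove (14) for $\varphi$.

For $a\ne b$, let $X$ have density proportional to $|t|^{p-2}$ on the segment between $a$ and $b$. By Taylor's formula,

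$$\frac{\Delta_\varphi(a\|b)}{\Delta_\varphi(a\|b)+\Delta_\varphi(b\|a)}=\frac{\mathbf E|a-X|}{|a-b|}.$$

We must show that this ratio is at least $1/(2p)$. Up to a change of sign there are four cases.

- If $0\le a<b$, the density is nondecreasing away from $a$, so the ratio is at least $1/2$.
- If $0\le b<a$, then $(a-X)/(a-b)$ has density proportional to $(1-\theta u)^{p-2}$ on $[0,1]$, with $\theta=(a-b)/a\le1$. Its likelihood ratio against the density proportional to $(1-u)^{p-2}$ is nondecreasing. The latter has mean $1/p$, so the ratio is at least $1/p$.
- If $b<0<a$ and $|b|\le a$, the mean of $|a-X|$ is $a/p$ given $X>0$ and at least $a$ given $X<0$. As $|a-b|\le2a$, the ratio is at least $1/(2p)$.
- If $b<0<a$ and $|b|>a$, then $X<0$ with probability at least $1/2$, and on that event the mean of $|a-X|$ is at least $a+|b|/2$. The ratio is at least $1/4\ge1/(2p)$. □
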